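# How Effective Are Learned Indexes on Arbitrary Gap Distributions?

Claude

*Autonomous unpublished manuscript*

## Abstract

The space of a piecewise linear learned index is governed by the number of keys that one segment covers with error $\varepsilon$. For independent gaps between keys, Ferragina, Lillo and Vinciguerra found this number for a segment of fixed slope, and Chen and Zhang recently found it for the optimal segment. Both results are asymptotic and assume finite moments. We remove all moment assumptions. For every gap distribution and every $\varepsilon\ge1$, we determine the expected length of the optimal segment within an absolute constant factor. We then give an integral formula for this length which, for large $\varepsilon$ and uniformly over all distributions, is correct up to a relative change of $\varepsilon^{-1/4}$ in the length and in the error bound. The formula yields the exact leading constant in every stable domain of attraction. For Pareto gaps of shape $\alpha$, the length has order $\varepsilon^2$, $\varepsilon^2/\log\varepsilon$, $\varepsilon^\alpha$, $\varepsilon\log\varepsilon$ or $\varepsilon$, depending on $\alpha$.

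## 1. Introduction

A learned index stores a model that predicts the rank of a key, and corrects the prediction by a local search (Kraska et al., 2018). In the PGM-index (Ferragina & Vinciguerra, 2020), the model is a Piecewise Linear Approximation (PLA) with maximum error $\varepsilon$. Each segment is made as long as possible by the algorithm of O'Rourke (1981). To predict the space of the index, one must therefore know the number $T$ of keys covered by an optimal segment.

**State-of-the-art analyses.** Ferragina et al. (2020; 2021) considered independent and identically distributed (iid) gaps with mean $\mu_G$ and variance $\sigma_G^2$. Their main theorem says that a segment of slope $1/\mu_G$ covers about $\mu_G^2\varepsilon^2/\sigma_G^2$ keys on average when $\varepsilon\gg\sigma_G/\mu_G$. They asked whether this condition can be dropped, and how much longer the optimal segment is. Qin et al. (2025) gave related quadratic lower bounds for sampled keys.

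The sharpest result we know of is due to Chen & Zhang (2026, Theorem 3.1). Assuming a finite third moment, they prove

$$\mathbb E T\sim\kappa_{\rm opt}\frac{\mu_G^2}{\sigma_G^2}\varepsilon^2,\qquad \kappa_{\rm opt}=\frac{40\zeta(3)}{\pi^2}-\frac43\approx3.538 .$$

Their limit is uniform over distributions whose standardised third absolute moment is bounded and whose ratio $\sigma_G/\mu_G$ is bounded above and below. The constant is the mean of a Brownian functional studied by Creutzig et al. (2007) and evaluated by Chen (2026).

These results do not apply to gaps of infinite variance. Even with finite variance, $\mu_G^2\varepsilon^2/\sigma_G^2$ can be arbitrarily small at a given $\varepsilon$, although a segment always covers more than $2\varepsilon$ keys.

**Our contribution.** We treat all iid gaps.

First, we cap the gaps at a suitable level and let $\mu_\varepsilon,\sigma_\varepsilon^2$ be the capped mean and variance. Then $\mathbb ET$ lies between $1$ and $35$ times $\mu_\varepsilon^2\varepsilon^2/\sigma_\varepsilon^2$, for every distribution and every $\varepsilon\ge1$ (Theorem 1).

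Second, we enclose $\mathbb ET$ between the values of one explicit integral at two nearby arguments, with a polynomial accuracy that does not depend on the distribution (Theorem 2). This is our main result. It gives the exact constant for every stable domain of attraction (Theorem 3 and Corollary 1), with $\kappa_{\rm opt}$ as the endpoint $\alpha=2$.

Finally, we deduce the number of segments (Theorem 4). We characterise when a PGM-index is asymptotically smaller than a B$^+$-tree, and we prove a lower bound for all monotone models (Section 4).

Several ingredients come from earlier work. Estimating exit times by truncated moments goes back to Pruitt (1981). Chen (2026) integrated over slopes and split the path at its extrema in the Brownian case. Our Lemma 1 is a counterpart for jump processes, with a strip whose width depends on its slope. Mittag-Leffler formulas for stable processes with drift appear in Furrer (1998).

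## 2. Preliminaries

The keys are $X_0=0$ and $X_i=G_1+\dots+G_i$, where the gaps are iid copies of a positive, non-constant random variable $G$. Fix $\varepsilon\ge1$ and put $h=2\varepsilon$. Let $T$ be the number of keys in the longest prefix on which some affine function $f$ satisfies $|f(X_i)-i|\le\varepsilon$.

Write $\operatorname{osc}$ for supremum minus infimum. A line of slope $1/a>0$ covers $X_0,\dots,X_k$ for some intercept exactly when $\operatorname{osc}_{i\le k}(ai-X_i)\le ha$, that is, when

$$a(j-i-h)\le X_j-X_i\le a(j-i+h)\qquad(0\le i<j\le k).\tag{1}$$

We then call $a$ *feasible*. A nonpositive slope works only if $k\le h$, and then every large $a$ is feasible. So $T>k$ if and only if some $a>0$ is feasible. Restricting a line to two consecutive blocks gives

$$\mathbb P(T>j+k)\le\mathbb P(T>j)\,\mathbb P(T>k).\tag{2}$$

**Capped gaps.** The function $b\mapsto\mathbb E\min(G/b,1)$ is continuous, decreases from $1$ to $0$, and is strictly decreasing where it is below $1$. Hence there is a unique $b>0$ with

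$$b=(h+1)\,\mathbb E\min(G,b),$$

and $b$ increases continuously to infinity with $\varepsilon$. Let $\bar G=\min(G,b)$ have mean $\mu=\mu_\varepsilon$ and variance $\sigma^2=\sigma_\varepsilon^2>0$. From now on, $\mu$ and $\sigma$ always denote these capped quantities. Define

$$\ell=\ell_\varepsilon=\frac{\mu^2}{\sigma^2}\,\varepsilon^2 .$$

Since $-\mu<\bar G-\mu\le h\mu$, we have $h^2\mu^2\,\mathbb P(G\ge b)\le\sigma^2\le h\mu^2$. Therefore

$$\ell\ge\varepsilon/2,\qquad\mathbb P(G\ge b)\le1/(4\ell).\tag{3}$$

The ratio $\sigma/\mu$ is nondecreasing in $\varepsilon$. Indeed, with $m_j(x)=\mathbb E\min(G,x)^j$, almost everywhere
$$(m_2/m_1^2)'=2\,\mathbb P(G>x)(xm_1-m_2)/m_1^3\ge0.$$
In particular $\ell_{2\varepsilon}\le4\ell_\varepsilon$. The ratio tends to $\sigma_G/\mu_G$ if $\mathbb EG^2<\infty$. Otherwise it tends to infinity, because $\mu\le K+(\mathbb E\bar G^2\,\mathbb P(G>K))^{1/2}$ for every $K$.

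**Scale functions.** Let $J$ be a compound Poisson process with a finite nonzero jump measure $\Pi$ on $(0,\infty)$, and let $Q(x)=\Pi((x,\infty))$. For $c>0$, let $W=W_c$ solve

$$cW(x)=1+\int_0^xQ(x-y)W(y)\,dy,\qquad\text{so that}\quad W_c=\sum_{k\ge0}c^{-k-1}\,1*Q^{*k}.\tag{4}$$

Here $*$ is convolution on $[0,\infty)$. Put $V(x)=\int_0^xW$, and let $W'$ be the right derivative.

The process $Y_c(t)=ct-J(t)$ has Laplace exponent $\psi(\theta)=\theta\,(c-\int_0^\infty e^{-\theta x}Q(x)\,dx)$. The Laplace transform of $W$ is $1/\psi(\theta)$ wherever $\psi(\theta)>0$, so $W$ is the scale function of $Y_c$.

We use the following facts (Kyprianou, 2014, Chapter 8). The function $\log W$ is concave. If $H$ is the exit time of $x+Y_c$ from $[0,w]$, where $0\le x\le w$, then

$$\mathbb EH=\frac{W(x)V(w)}{W(w)}-V(x),\qquad\mathbb E[e^{-qH};\text{exit at }w]=\frac{W^{(q)}(x)}{W^{(q)}(w)},\tag{5}$$

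where $W^{(q)}=\sum_{k\ge0}q^kW^{*(k+1)}$.

**Strong approximation.** We also use a theorem of Sakhanenko (1985; see Shao, 1995). Centred iid variables $\xi_k$ of variance $\varsigma^2$ can be coupled with iid standard normals $U_k$ so that, for all $x>0$,

$$\mathbb P\Big(\max_{j\le n}\Big|\sum_{k\le j}(\xi_k-\varsigma U_k)\Big|>x\Big)\le Cn\,\mathbb E\xi_1^{16}/x^{16},\tag{6}$$

where $C$ is an absolute constant.

## 3. Main Results

Let $i^*=\min\{i:|X_i-\mu i|\ge\varepsilon\mu\}$. This is the fixed-slope exit time of Ferragina et al. (2020), taken at slope $1/\mu_\varepsilon$.

**Theorem 1.** *For every gap distribution and every $\varepsilon\ge1$,*
$$\frac{\mu_\varepsilon^2}{\sigma_\varepsilon^2}\,\varepsilon^2\le\mathbb E\,i^*\le\mathbb ET\le35\,\frac{\mu_\varepsilon^2}{\sigma_\varepsilon^2}\,\varepsilon^2 .$$

To remove the factor $35$, we define a shift $r$. If $\ell\le\varepsilon^{4/3}$, let $r=0$. Otherwise let $r\in(0,\mu)$ solve
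$$\mathbb E\big[((\bar G-r)^+)^2\big]=\sigma^2.$$
On $[0,\mu]$ the left side decreases continuously and strictly from $\sigma^2+\mu^2$ to less than $\sigma^2$, so $r$ is well defined. Set

$$d=\mathbb E\min(G,r),\qquad Q(x)=\mathbb P(G>r+x).$$

With $W_c$ given by (4), define

$$\Phi[W](x,\omega)=\Big(1-\frac{V(x)W'(x)}{W(x)^2}\Big)^2\big((W*W)(x)-\omega W(x)\big),$$

$$\Lambda(\omega)=\omega+\int_0^\infty\Phi[W_c]\big(\omega(d+c),\omega\big)\,dc .$$

**Theorem 2.** *There is an absolute constant $\varepsilon_0$ such that, for every gap distribution and every $\varepsilon\ge\varepsilon_0$, with $\delta=\varepsilon^{-1/4}$,*
$$\frac{\Lambda\big(2\varepsilon(1-\delta)\big)}{1+\delta}\le\mathbb ET\le\frac{\Lambda\big(2\varepsilon(1+\delta)\big)}{1-\delta}.$$

We say that $G$ has *index* $\alpha\in(0,2)$ if $\mathbb P(G>x)$ is regularly varying with exponent $-\alpha$. It has index $2$ if $x^2\,\mathbb P(G>x)=o(\mathbb E\min(G,x)^2)$, which includes every distribution of finite variance. These are the stable domains of attraction. For $j=0,1,2$, put

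$$A_j(z)=\begin{cases}\displaystyle\sum_{k\ge0}\frac{z^k}{\Gamma((1-\alpha)k+j)}&\alpha<1,\\[3mm]\displaystyle\int_0^\infty\frac{e^{zs}}{\Gamma(s+j)}\,ds&\alpha=1,\\[3mm]\displaystyle\sum_{k\ge0}\frac{z^k}{\Gamma((\alpha-1)(k+1)+j)}&\alpha>1,\end{cases}\qquad I_\alpha=\int\Big(1-\frac{A_0A_2}{A_1^2}\Big)^2A_2'\,dz .$$

Here $1/\Gamma(0)=0$. The last integral is over $(0,\infty)$ if $\alpha<1$ and over $\mathbb R$ otherwise.

**Theorem 3.** *If $G$ has index $\alpha\in(0,2]$, then as $\varepsilon\to\infty$,*
$$\mathbb ET\sim\kappa(\alpha)\,\frac{\mu_\varepsilon^2}{\sigma_\varepsilon^2}\,\varepsilon^2,\qquad\kappa(\alpha)=\begin{cases}8(1-\alpha)(1+I_\alpha)/(2-\alpha)&\alpha<1,\\8I_1&\alpha=1,\\8(\alpha-1)I_\alpha/\Gamma(3-\alpha)&\alpha>1.\end{cases}$$

Section 5 verifies that $\kappa(2)=\kappa_{\rm opt}$. The Pareto family exhibits five regimes.

**Corollary 1.** *If the gaps are Pareto distributed with shape $\alpha$, then $\mathbb ET$ is asymptotic to:*

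- $\kappa(2)\,\alpha(\alpha-2)\,\varepsilon^2$ *if $\alpha>2$;*
- $2\kappa(2)\,\varepsilon^2/\log\varepsilon$ *if $\alpha=2$;*
- $\kappa(\alpha)\,\frac{2-\alpha}{8}\big(\frac{2\alpha}{\alpha-1}\big)^\alpha\varepsilon^\alpha$ *if $1<\alpha<2$;*
- $2I_1\,\varepsilon\log\varepsilon$ *if $\alpha=1$;*
- $2(1+I_\alpha)\,\varepsilon$ *if $0<\alpha<1$.*

The theorem of Chen & Zhang (2026) covers the range $\alpha>3$. Each of our estimates carries over to the whole PLA.

**Theorem 4.** *For every gap distribution, every $\varepsilon\ge1$ and every $n$, the minimum number $s$ of segments covering $n$ keys satisfies*
$$\frac n{35\,\ell_\varepsilon}\le\frac n{\mathbb ET}\le\mathbb Es\le\frac n{\mathbb ET}+1\le\frac n{\ell_\varepsilon}+1 .$$
*Moreover, $s/n\to1/\mathbb ET$ almost surely as $n\to\infty$.*

### 3.1. Proof of Theorem 1

Let $Z_i=X_i-\mu i$ and $\bar Z_i=\sum_{k\le i}(\bar G_k-\mu)$. The walks agree until a gap exceeds $b$. Such a gap raises both by at least $2\varepsilon\mu$, so they leave $(-\varepsilon\mu,\varepsilon\mu)$ at the same time. Wald's identity gives $\sigma^2\,\mathbb Ei^*=\mathbb E\bar Z_{i^*}^2\ge\varepsilon^2\mu^2$. Clearly $i^*\le T$.

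For the upper bound, put $w=h\mu$. Consider a centred walk $S$ whose steps $\xi_i$ lie in $[-p,q]$ and have variance $\sigma^2$. Let $R_i=S_i-\min_{j\le i}S_j$. Then $R_{i+1}=R_i+\xi_{i+1}+D$, where $D=(R_i+\xi_{i+1})^-\in[0,p]$. Hence

$$R_{i+1}^2+pR_{i+1}=(R_i+\xi_{i+1})^2+p(R_i+\xi_{i+1})+D(p-D).$$

So $R_i^2+pR_i-\sigma^2i$ is a submartingale. By optional stopping, the first time at which $R_i>w$ has mean at most $(w+q)(w+q+p)/\sigma^2$.

Call this time $\nu_+$ for $S=\bar Z$, where $(p,q)=(\mu,w)$. Call it $\nu_-$ for $S=-\bar Z$, where $(p,q)=(w,\mu)$. Then

$$\mathbb E\nu_++\mathbb E\nu_-\le(2h+1)(3h+1)\mu^2/\sigma^2\le35\ell .$$

For $j=\nu_+$, some $i<j$ has $X_j-X_i>\mu(j-i+h)$. Thus (1) forces $a>\mu$.

For $j=\nu_-$, let $i$ be the last maximiser of $\bar Z$ on $[0,j]$. For $i<k\le j$ we have $\bar Z_{k-1}\ge\bar Z_i-w$. A gap $G_k>b$ would give $\bar Z_k\ge\bar Z_i$, contrary to the choice of $i$. So none of these gaps is capped, and $X_j-X_i<\mu(j-i-h)$. Thus (1) forces $a<\mu$.

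It follows that $T\le\max(\nu_+,\nu_-)$, and so $\mathbb ET\le35\ell$. □

### 3.2. Proof of Theorem 2

We solve a continuous version of the problem exactly, and then couple it with the keys.

Consider a *Poisson stream* $\tilde X(t)=d\,t+J(t)$ with $d\ge0$. Call $a>0$ feasible at time $t$ and height $\omega$ if $\operatorname{osc}_{s\le t}(as-\tilde X(s))\le\omega a$. Let $\tau(\omega)$ be the supremum of the times at which some $a$ is feasible. For $t>\omega$, let $F_t$ be the set of $c>0$ for which $a=d+c$ is feasible. When $F_t$ is nonempty, let $c_t=\max F_t$.

**Lemma 1.** *For every Poisson stream, every $\omega>0$ and every Borel set $\mathcal B\subseteq(0,\infty)$,*
$$\int_\omega^\infty\mathbb P(F_t\ne\emptyset,\ c_t\in\mathcal B)\,dt=\int_{\mathcal B}\Phi[W_c]\big(\omega(d+c),\omega\big)\,dc .\tag{7}$$
*Consequently, $\mathbb E\tau(\omega)=\Lambda(\omega)$.*

*Proof.* For $t\le\omega$, every large $a$ is feasible. If some $a\le d$ is feasible at time $t$, then $d>0$ and $J(t)\le\omega d$. Since $\operatorname{osc}Y_c\le\max(ct,J(t))$, all small $c>0$ then belong to $F_t$. So the last assertion follows from (7). Write $w=w(c)=\omega(d+c)$.

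*Counting.* Fix a time $t>\omega$ that is not a jump time. Consider pairs $(u,v)$ where $u$ is $0$ or a jump time, $v$ is $t$ or an earlier jump time, and $v-u>\omega$. Call such a pair a *witness* if

$$c=\frac{\omega d+J(v-)-J(u)}{v-u-\omega}>0\quad\text{and}\quad0\le Y_c-Y_c(u)\le w(c)\ \text{ on }[0,t].$$

The formula for $c$ says that $Y_c(v-)-Y_c(u)=w(c)$. The left side grows faster in $c$ than the right side, so every witness has $c=c_t$.

Conversely, suppose $F_t\neq\emptyset$. The function $c\mapsto\operatorname{osc}Y_c-w(c)$ is a maximum of finitely many affine functions and tends to infinity. At $c_t$, one of these functions vanishes and has positive slope. It comes from an infimum of $Y_{c_t}$ followed, more than $\omega$ later, by a supremum. As $Y_{c_t}$ increases between jumps, these two times form a witness.

Given the number and sizes of the jumps, two different pairs have the same positive $c$ only if the jump times and $t$ satisfy a nontrivial affine equation. Hence, for almost every $t$, the witness is almost surely unique. The left side of (7) is therefore the expected number of witnesses with $c\in\mathcal B$, integrated over $t$.

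*Splitting the path.* Apply Mecke's formula to the jumps at $u$ and $v$, and use the lengths $u$, $s=v-u$ and $t-v$ as integration variables. The three pieces of the path are independent, and the middle piece determines $c$.

Let $g(x)$ be the mean exit time of $x+Y_c$ from $[0,w]$. After a jump of size $z$ at $v$, the last piece starts at $w-z$ and must stay in $[0,w]$. Integrating over its length gives $g(w-z)$. Including the case $v=t$, the last piece contributes the factor

$$M(c)=1+\int_{(0,w]}g(w-z)\,\Pi(dz).$$

The first piece, reversed in time and reflected about $w/2$, contributes the same factor. With $c(s)=(\omega d+J(s))/(s-\omega)$, the left side of (7) thus equals

$$\mathbb E\int_\omega^\infty M(c(s))^2\,\mathbf 1\{c(s)\in\mathcal B,\ 0\le Y_{c(s)}\le w(c(s))\text{ on }[0,s]\}\,ds .$$

Between jumps, $c(s)$ is strictly decreasing where it is positive, and $|ds/dc|=(s-\omega)/c$. For a given $c$, a non-jump time $s$ contributes exactly when it is the exit time $H$ of $Y_c$ from $[0,w]$ and the exit is at $w$. On that event $H\ge w/c\ge\omega$. Changing variables gives

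$$\int_{\mathcal B}\frac{M(c)^2}{c}\,\mathbb E[H-\omega;\text{exit at }w]\,dc .\tag{8}$$

*Evaluation.* Take $x=0$ in the second formula of (5), where $W^{(q)}(0)=1/c$. Its value and derivative at $q=0$ give

$$\mathbb E[H-\omega;\text{exit at }w]=\frac{(W*W)(w)-\omega W(w)}{c\,W(w)^2}.$$

Equation (4) and its right derivative read

$$cW(w)=1+Q(0)V(w)-\int_{(0,w]}V(w-z)\,\Pi(dz),$$
$$cW'(w)=Q(0)W(w)-\int_{(0,w]}W(w-z)\,\Pi(dz).$$

Together with the first formula of (5), they yield

$$M(c)=cW(w)\Big(1-\frac{V(w)W'(w)}{W(w)^2}\Big).$$

Substituting into (8) proves (7). □

Since $M\ge1$ and $W'\ge0$, the proof also shows that the integrand in (7) lies between $0$ and $wW(w)^2$.

Now take $d$ and $Q$ as in Theorem 2. Let $T(\omega)$ be defined by (1) with $h$ replaced by $\omega$, so that $T(h)=T$. In the rest of this subsection, all $O$ and $o$ estimates are uniform over gap distributions.

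**Lemma 2.** *Let $n_1=\lceil\ell\log^2\varepsilon\rceil$. The keys and the Poisson stream can be coupled so that, with probability $1-O(\varepsilon^{-3/10})$, for all $0<\omega\le2h$,*
$$\min(T(\omega),n_1)\le\tau(\omega+\delta h)+o(\delta\ell),\qquad\min(\tau(\omega),n_1)\le T(\omega+\delta h)+o(\delta\ell).$$

*Proof.* Let $E_k$ be iid standard exponentials, let $t_i=E_1+\dots+E_i$, and let $N(t)=\max\{i:t_i\le t\}$. We realise $J(t)$ as $\sum_{k\le N(t)}(G_k'-r)^+$, where the $G'_k$ are iid copies of $G$ independent of the $E_k$.

Put $\Delta=\sqrt{n_1}\log\varepsilon$, which is $o(\delta\ell)$ by (3). By the exponential maximal inequality, with probability $1-O(1/\varepsilon)$ we have $|t_i-i|\le\Delta-1$ for all $i\le n_1+1$. We work on this event, where $|t-N(t)|\le\Delta$ for $t<t_{n_1+1}$. Our aim is to prove

$$\big|(at-\tilde X(t))-(aN(t)-X_{N(t)})\big|\le\delta\varepsilon a\qquad(t<t_{n_1+1})\tag{9}$$

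for every $a$ that is feasible, at height at most $2h$, either for $X_0,\dots,X_{n_0}$ or for the stream at time $t_{n_0}$. Here $n_0=o(\delta\ell)$ is chosen below.

*Case $\ell\le\varepsilon^{4/3}$.* Here $r=d=0$. Take $G_k'=G_k$ and $n_0=0$. The left side of (9) is at most $a\Delta$, and $\Delta=O(\varepsilon^{2/3}\log^2\varepsilon)=o(\delta\varepsilon)$. So (9) holds for all $a>0$.

*Case $\ell>\varepsilon^{4/3}$.* Put $m=\mu-d=\mathbb E(\bar G-r)^+\le\min(\mu,\sigma)$ and $\tilde Z(t)=\tilde X(t)-\mu t$. The steps of $Z_i$ and of $\tilde Z(t_i)$ are distributed as

$$\xi=G-\mu\qquad\text{and}\qquad\xi'=(G-r)^+-mE,$$

where $E$ is a standard exponential independent of $G$. If $G$ is replaced by $\bar G$, both have mean $0$ and variance $\sigma^2$, by the choice of $r$. The difference $D=\xi'-\xi=\mu-\min(G,r)-mE$ is unaffected by this replacement, and $|D|\le\mu(1+E)$.

Call a gap *big* if it exceeds $\rho=\varepsilon^{2/3}\mu<b$, and *small* otherwise. Let $p$ be the probability of a big gap. Then

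$$p=O(\sigma^2/\rho^2)=o(1),\qquad\mathbb E[\bar G-\mu;\text{big}]=O(\sigma^2/\rho).$$

Since $n_1\sigma^2=O(\varepsilon^2\mu^2\log^2\varepsilon)$, we also have $n_1p=O(\varepsilon^{2/3}\log^2\varepsilon)$.

Conditionally on a small gap, let $\xi,\xi'$ have means $u,u'$ and standard deviations $\varsigma,\varsigma'$. Because the capped moments match, we have $u,u'=O(\sigma^2/\rho)$, $u-u'=O(p\mu)$, and

$$\mathbb E[\xi'^2-\xi^2;\text{small}]=-\mathbb E[2(\bar G-\mu)D+D^2;\text{big}]=O(\mu\sigma^2/\rho).$$

Hence $(\varsigma-\varsigma')^2\le|\varsigma^2-\varsigma'^2|=O(\sigma^2\varepsilon^{-2/3})$. Both conditional sixteenth moments are $O(\rho^{14}\sigma^2)$.

Use (6) to couple $n_1$ centred small steps of each kind with the same normals $U_k$. Recover the pairs $(G',E)$ from their conditional law given $\xi'$. Then insert big gaps at common, independent Bernoulli($p$) positions, using equal gap values in the two sequences and fresh exponentials. After index $n_1$, continue independently. Both processes have the correct law.

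Let $x=\delta\varepsilon\mu/10$. For $t<t_{n_1+1}$, the difference $\tilde Z(t)-Z_{N(t)}$ is a sum of the following six terms.

- The two errors in (6). Each exceeds $x$ with probability $O(n_1\sigma^2\rho^{14}/x^{16})=O(\varepsilon^{-2/3}\log^2\varepsilon)$.
- A partial sum of the $(\varsigma'-\varsigma)U_k$. Since $n_1(\varsigma-\varsigma')^2/x^2=O(\varepsilon^{-1/6}\log^2\varepsilon)$, the largest such sum exceeds $x$ in absolute value with probability $O(1/\varepsilon)$.
- A drift of size at most $n_1|u-u'|=O(n_1p\mu)=o(x)$.
- The contribution of the big gaps, at most $\sum_{\rm big}\mu(1+E_k)$. This has mean $o(x)$ and variance $O(n_1p\mu^2)$, so it exceeds $x$ with probability $O(\varepsilon^{-1/2})$.
- The motion between jumps, at most $m\max_{k\le n_1+1}E_k$. It exceeds $x$ with probability $O(n_1\sigma^2\mu^{14}/x^{16})=O(1/\varepsilon)$.

Thus $|\tilde Z(t)-Z_{N(t)}|\le6x$ throughout, with probability $1-O(\varepsilon^{-1/2})$.

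It remains to locate the feasible values of $a$. Let $n_0=\lceil\ell\varepsilon^{-3/10}\rceil$. As $\ell>\varepsilon^{4/3}$, we have $h=o(n_0)$ and $\Delta=o(\delta n_0)$. Kolmogorov's inequality for $\bar Z$ gives $\mathbb P(i^*\le n_0)\le n_0/\ell=O(\varepsilon^{-3/10})$. Outside this event, $|Z_{n_0}|$ and $|\tilde Z(t_{n_0})|$ are at most $2\varepsilon\mu$.

For an $a$ feasible as described after (9), compare the two endpoints of the path. This gives $|a-\mu|(n_0-\Delta)\le2ha+2\varepsilon\mu$, and so $|a-\mu|=O(\varepsilon\mu/n_0)=o(\mu)$. The left side of (9) is then at most

$$6x+|a-\mu|\Delta=(0.6+o(1))\,\delta\varepsilon\mu\le\delta\varepsilon a .$$

*Conclusion in both cases.* By (9), the oscillations over $[0,t]$ and over $\{0,\dots,N(t)\}$ differ by at most $\delta ha$.

Let $k=\min(T(\omega),n_1)$. Either $k\le n_0$, or a feasible $a$ for the first $k$ keys shows that $\tau(\omega+\delta h)\ge t_k\ge k-\Delta$.

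Conversely, if $t_{n_0}\le t<\min(\tau(\omega),t_{n_1+1})$, then $T(\omega+\delta h)>N(t)\ge t-\Delta$. Both inequalities follow, with error $n_0+2\Delta=o(\delta\ell)$. □

We can now prove the theorem. Write $h_\pm=(1\pm\delta)h$. Theorem 1 gives $\mathbb ET(2h)\le35\ell_{2\varepsilon}\le140\ell$. Lemma 2 and Markov's inequality then give $\mathbb P(\tau(h_+)\ge600\ell)\le1/2$ for large $\varepsilon$. By (2) and its analogue for the stream,

$$\mathbb P(T>t),\ \ \mathbb P(\tau(h_\pm)>t)\ \le\ 2^{1-t/(600\ell)} .\tag{10}$$

So truncating these variables at $n_1$ changes their means by $o(\delta\ell)$. The exceptional event of Lemma 2 contributes $O(n_1\varepsilon^{-3/10})=o(\delta\ell)$ to the truncated means. By Lemma 1, for $\varepsilon$ above an absolute constant,

$$\Lambda(h_-)-\delta\ell\le\mathbb ET\le\Lambda(h_+)+\delta\ell .$$

The theorem follows because $\ell\le\mathbb ET$. □

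### 3.3. Proof of Theorem 3

**Rescaling.** Let $L=b^2/\sigma^2\sim4\ell$ and $Q_\varepsilon(x)=L\,\mathbb P(G>r+bx)$, and note that $r/b\to0$. Put $\eta=2(1-\alpha)/(2-\alpha)$ if $\alpha<1$, and $\eta=0$ otherwise. We claim that, for $x>0$ and $0<v<1$,

$$Q_\varepsilon(x)\to\Big(1-\frac\alpha2\Big)x^{-\alpha},\qquad\int_0^vxQ_\varepsilon(x)\,dx\to\frac{v^{2-\alpha}}2,\qquad\frac hL\to\eta .\tag{11}$$

For $\alpha<2$ we have $\sigma/\mu\to\infty$, and Karamata's theorem (Bingham et al., 1987, §1.5) gives

$$\sigma^2\sim\mathbb E\bar G^2\sim\frac{2b^2\,\mathbb P(G>b)}{2-\alpha},\qquad\frac{b\,\mathbb P(G>b)}{\mu}\to(1-\alpha)^+ .$$

These imply the first and third limits. For the second, Fatou's lemma gives the lower bound, and Karamata's theorem with $r$ replaced by $0$ gives the upper bound.

For $\alpha=2$, the monotonicity of $\sigma/\mu$ gives $\mathbb E\bar G^2=O(\sigma^2)$, so the hypothesis implies the first limit. The integral $\int_0^{1-r/b}2xQ_\varepsilon(x)\,dx$ equals $1$ if $r>0$, and equals $1+\ell/\varepsilon^2\le1+\varepsilon^{-2/3}$ if $r=0$. This implies the second limit. Finally, $h/L\le\mathbb E\bar G^2/(b\mu)\to0$, since $\mathbb E\bar G^2$ is slowly varying in $b$. This proves (11).

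Apply Lemma 1 to the stream $\tilde X(Lt)/b$, whose jump tail is $Q_\varepsilon$, at height $\omega=h_\pm/L$. Its lifetime is $\tau(h_\pm)/L$. In these units write $a=\mu L/b+y$. Then

$$c=y+\int_0^{1-r/b}Q_\varepsilon(x)\,dx,\qquad w=\frac{h_\pm}{h+1}+\omega y\to1+\eta y .$$

The integral here is at most $L/(h+1)$. By this bound and (11), it tends to $1/\eta$, read as $\infty$ when $\eta=0$. So the range of $y$ tends to $(-1/\eta,\infty)$. The Laplace exponent of $Y_c$ is

$$\theta y+\theta\int_0^\infty\big(\mathbf 1\{x<1-r/b\}-e^{-\theta x}\big)Q_\varepsilon(x)\,dx .$$

Use the second limit of (11) near $0$ and dominated convergence elsewhere. The exponent converges to

$$\psi_y(\theta)=y\theta+\frac{(2-\alpha)\theta-\Gamma(3-\alpha)\theta^\alpha}{2(1-\alpha)}$$

if $\alpha\ne1$. If $\alpha=1$, it converges to $\psi_y(\theta)=y\theta+\theta(\log\theta+\gamma)/2$, where $\gamma$ is Euler's constant.

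**The limiting integral.** Let $W_y$ have Laplace transform $1/\psi_y$, and let $V_y(x)=\int_0^xW_y$. Put $\beta=|1-\alpha|$ and, for $\alpha\neq1$, $\lambda=\Gamma(3-\alpha)/(2\beta)$. Inverting the transforms gives the following.

- If $\alpha>1$, write $\psi_y=\lambda(\theta^\alpha-z\theta)$. Then $W_y(x)=\lambda^{-1}x^\beta A_1(zx^\beta)$ and $V_y(1)=A_2(z)/\lambda$.
- If $\alpha=1$, write $\psi_y=\theta(\log\theta-z)/2$. Then $W_y(x)=2A_1(z+\log x)$ and $V_y(1)=2A_2(z)$.
- If $\alpha<1$, write $\psi_y=c\theta-\lambda\theta^\alpha$ with $c=y+1/\eta$. Then $W_y(x)=A_1(\lambda x^\beta/c)/c$. At $x=1+\eta y=\eta c$ we have $V_y(x)=\eta A_2(z)$, where $z=\lambda\eta^\beta c^{-\alpha}$.

In each case $V_yW_y'/W_y^2$ at $x=1+\eta y$ equals $A_0A_2/A_1^2$ at $z$. As $y$ increases, $z$ decreases through the whole range of integration of $I_\alpha$.

The transforms also show that $\partial_yV_y=-W_y*W_y$. Hence

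$$(W_y*W_y-\eta W_y)(1+\eta y)=-\frac d{dy}V_y(1+\eta y).$$

Changing variables from $y$ to $z$, we obtain

$$\eta+\int_{-1/\eta}^\infty\Phi[W_y](1+\eta y,\eta)\,dy=\frac{\kappa(\alpha)}4 .\tag{12}$$

**Passing to the limit.** Fix $y>-1/\eta$. By the continuity theorem for Laplace transforms (Feller, 1971, §XIII.1), the scale functions of the rescaled streams converge to $W_y$, locally uniformly on $(0,\infty)$. They are log-concave and $W_y$ is continuously differentiable, so their derivatives also converge locally uniformly. Thus the integrand of (7) converges to that of (12).

The integrand is at most $wW_c(w)^2$, and $W_c$ decreases in $c$ by (4). Bounded convergence therefore applies on every compact interval $K\subset(-1/\eta,\infty)$.

By (7), the remaining part of the integral is $\int_\omega^\infty\mathbb P(F_t\ne\emptyset,\ y_t\notin K)\,dt$, where $y_t$ corresponds to $c_t$. By (10), this integrand has an integrable bound independent of $\varepsilon$. It suffices to show, for fixed $t>\eta$, that $y_t$ is tight in $(-1/\eta,\infty)$ on the event $F_t\neq\emptyset$.

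Comparing endpoints, feasibility implies

$$|y_t\,t-\tilde Z(Lt)/b|\le2+\omega|y_t|,$$

where again $\tilde Z(t)=\tilde X(t)-\mu t$. The variables $\tilde Z(Lt)/b$ are tight, because their Laplace transforms converge for $\theta>0$ to $e^{t\psi_0(\theta)}$, which tends to $1$ as $\theta\downarrow0$. As $\omega\to\eta<t$, it follows that $y_t$ is bounded in probability.

If $\alpha<1$, feasibility also gives

$$y_t+\mu L/b\ge\frac{\tilde X(Lt)/b}{t+\omega}.$$

Here $\mu L/b\to1/\eta$, and $\tilde X(Lt)/b$ converges in law to a strictly positive variable with Laplace transform $e^{-t\lambda\theta^\alpha}$. So $y_t$ stays away from $-1/\eta$ in probability.

We conclude that $\Lambda(h_\pm)/L\to\kappa(\alpha)/4$. Theorem 2 and $L\sim4\ell$ complete the proof. □

Corollary 1 follows by evaluating $\ell$ for $\mathbb P(G>x)=x^{-\alpha}$, $x\ge1$, since the scale of the gaps is irrelevant. If $\alpha>2$, then $\mu^2/\sigma^2\to\alpha(\alpha-2)$. If $\alpha=2$, then $\mu\to2$ and $\sigma^2\sim2\log\varepsilon$. If $\alpha<2$, then $\ell\sim(2-\alpha)b^\alpha/8$. In that range $b\sim2\alpha\varepsilon/(\alpha-1)$ for $\alpha>1$, $b\sim2\varepsilon\log\varepsilon$ for $\alpha=1$, and $b^\alpha\sim2\varepsilon/(1-\alpha)$ for $\alpha<1$.

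### 3.4. Proof of Theorem 4

We use renewal theory, as Ferragina et al. (2020) did for fixed slopes. Any sub-block of a coverable block is coverable, so greedy segmentation is optimal. As $T$ is a stopping time for the gaps, the greedy lengths $T_1,T_2,\dots$ on the infinite stream are iid. Moreover, $s=\min\{k:T_1+\dots+T_k\ge n\}$.

Segment $s$ contains $X_{n-1}$. Hence $n\le T_1+\dots+T_s\le n-1+T'$, where $T'$ is the length of an optimal segment started at $X_{n-1}$ and has the law of $T$. Wald's identity and Theorem 1 give the inequalities. The strong law of large numbers gives the limit. □

## 4. Some Implications

With pages of $B$ keys and $\varepsilon=\Theta(B)$, the PGM-index takes $\Theta(s)$ words and answers a query in $O(\log_Bn)$ I/Os (Ferragina & Vinciguerra, 2020, Theorem 1). By Theorem 4, its expected space is $\Theta(1+n/\ell_\varepsilon)$ for every gap distribution. A B$^+$-tree takes $\Theta(n/B)$ words.

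**Corollary 2.** *Fix the gap distribution, and let $n\to\infty$ and then $B\to\infty$. The space per key of the PGM-index is $O(1/B^2)$ if and only if $\mathbb EG^2<\infty$. It is $o(1/B)$ if and only if*
$$x\,\mathbb P(G>x)=o\big(\mathbb E\min(G,x)\big)\qquad(x\to\infty).$$

*Proof.* The first claim holds because $\sigma/\mu$ is bounded exactly when $\mathbb EG^2<\infty$.

For the second, $\sigma^2/(b\mu)=\mathbb E\bar G^2/(b\mu)-1/(h+1)$ is within a constant factor of $\varepsilon/\ell$. So $\ell/\varepsilon\to\infty$ if and only if $\mathbb E\bar G^2=o(b\mu)$. This implies the stated condition, because $\mathbb E\bar G^2\ge b^2\,\mathbb P(G>b)$ and $b$ takes all large values. The converse follows from $\mathbb E\bar G^2=2\int_0^bx\,\mathbb P(G>x)\,dx$. □

The quantity $n/\ell_\varepsilon$ also limits models that are not piecewise linear. Croquevielle et al. (2026) give lower bounds of a different kind, for sampled keys.

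**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. A fixed family of $2^S$ nondecreasing functions contains one with error at most $\varepsilon$ on the first $n$ keys with probability at most $2^{S+1-c_0n/\ell_\varepsilon}$.*

*Proof.* Fix a nondecreasing $f$, let $X'$ be an independent copy of the keys, and put $k=\lfloor h\rfloor+1$. If $f$ fits both sequences, then $X'_{i-k}<X_i<X'_{i+k}$ whenever the indices are in range. Take $j=\lceil C\ell\rceil$ and $N=j+2k$, which is $O(\ell)$ by (3). For $0\le i\le n-1-N$ we then have

$$X_{i+k+j}-X_{i+k}<X'_{i+N}-X'_i .\tag{13}$$

Both $h\mu$ and $2k\mu$ are $O(C^{-1/2}\sigma\sqrt j)$. For a large absolute $C$, the Berry–Esseen theorem thus gives $\mathbb P(\bar Z_j\ge2k\mu)\ge1/3$ and $\mathbb P(\bar Z_N\le0)\ge1/3$. The first bound implies $\mathbb P(X_j\ge N\mu)\ge1/3$.

The events $\{\bar Z_N\le0\}$ and $\{G_1,\dots,G_N\le b\}$ are both decreasing in the gaps. Harris's inequality and (3) give

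$$\mathbb P(X_N\le N\mu)\ge\tfrac13\big(1-\tfrac1{4\ell}\big)^N=\Omega(1).$$

So (13) fails with probability at least an absolute constant $c_1\in(0,1/2)$, independently on $\lfloor(n-1)/N\rfloor$ disjoint blocks. Hence $\mathbb P(f\text{ fits})^2\le(1-c_1)^{n/N-1}$. A union bound over the family finishes the proof. □

Thus any monotone model needs $\Omega(n/\ell_\varepsilon)-O(1)$ bits to succeed with constant probability, while a PLA uses $O(1+n/\ell_\varepsilon)$ words on average.

## 5. A Check Against the Brownian Constant

We report no experiments, but the case $\alpha=2$ can be compared exactly with earlier work. Here $A_0=e^z$, $A_1=(e^z-1)/z$ and $A_2=(e^z-1-z)/z^2$. With $z=2u$ and $f=\coth u-1/u$,

$$A_1-\frac{A_0A_2}{A_1}=\frac{1+f}2,\qquad\frac{A_2'}{A_1^2}=\frac{f\,(\coth u-1)}2 .$$

Taking the even part of the integrand gives

$$\kappa(2)=8I_2=4\int_0^\infty\Big(f^4-f^2+\frac{f^3+f}u\Big)\,du .$$

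Chen (2026, Equations 3.27 and 3.28) obtains this same integral from the Brownian heat kernel, and evaluates it as $40\zeta(3)/\pi^2-4/3$.

## 6. Conclusions

Once the gaps are capped, the formula of Ferragina et al. (2020) gives the order of the optimal segment length for every iid gap distribution and every $\varepsilon\ge1$. The integral $\Lambda$ refines it uniformly over distributions and gives the exact constant in every stable domain of attraction.

Some questions remain. We have not optimised the factor $35$ or the exponent $1/4$, nor evaluated $\varepsilon_0$. Outside the stable domains of attraction, we have not shown that the two sides of Theorem 2 are asymptotically equal. We also know no closed form for $I_\alpha$ when $0<\alpha<2$, and our proofs use the independence of the gaps.
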